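# Hash-Based Estimation of Divergence Measures in Arbitrary Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an f-divergence from $N$ samples of each of two distributions on the unit ball of $\mathbb R^d$, with no restriction on $d$. The support is unknown and is only assumed to have covering numbers $O(\rho^{-k})$. The density ratio is bounded away from zero and infinity and is Hölder smooth of order $s$, with derivatives measured in operator norm. The generator of the divergence is analytic and has positive second derivative at $1$.

We prove that the minimax mean squared error, in the worst case over $d$, is $N^{-1}+N^{-4\min(s,2)/k}$ up to logarithmic factors. In particular, for every $s\ge2$ the parametric rate is attainable when $k<8$ and unattainable when $k>8$. The upper bound is achieved by a hash-based estimator that runs in time $O(dN\log^2N)$ and does not need to know $k$. If derivatives are bounded in Frobenius norm instead, the rate holds with $s$ in place of $\min(s,2)$. Finally, when $k>2\min(s,2)$, an estimator that sees only distances between sample points needs polynomially more than $N$ distances to reach the operator-norm rate uniformly in $d$.

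## 1 Introduction

The Kullback–Leibler (KL) divergence and the other f-divergences [1] are standard tools for comparing data sets. Large data sets often have very many coordinates and far fewer degrees of freedom. For such data, a scalable estimator should cost about as much as reading the input, and its error should depend on the degrees of freedom rather than on the number of coordinates.

The non-parametric theory mostly treats the dimension $d$ as a constant. For smooth integral functionals of a density, the threshold for the parametric mean squared error (MSE) $O(1/N)$ is smoothness $d/4$ [2, 3]. Krishnamurthy et al. extended this to Rényi and related divergences [4]. Weighted ensembles of kernel or nearest neighbor estimators reach the parametric rate for sufficiently smooth densities [5, 6], and Berrett and Samworth proved efficiency of weighted nearest neighbor estimators [7]. Nguyen et al. assumed smoothness only of the density ratio, and obtained the parametric rate for KL-divergence above smoothness $d/2$ [8].

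Noshad and Hero [9] asked for optimal accuracy and optimal runtime together. They replaced nearest neighbor search by a grid hash and averaged a function of the count ratios in the bins. For fixed $d$ their estimator runs in linear time, and they give a parametric-rate guarantee for an ensemble version when the densities have a number of derivatives proportional to $d$.

Two questions remain. The first is what can be achieved when $d$ is large and the support has low intrinsic dimension $k$. Rates governed by $k$ are known for regression [10–13] and for nearest neighbor entropy estimation [14]. They suggest that one can replace $d$ by $k$, so that enough smoothness always restores the parametric rate. However, results that use high smoothness typically assume a smooth manifold or have constants that depend on $d$. The second question is whether hashing can do anything that a well-organized computation of distances cannot.

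We answer both questions for bounded, Hölder smooth density ratios and analytic generators, under the assumptions of Section 2. The support need not be a manifold, and the distributions need not have densities.

- **The minimax rate.** With derivatives bounded in operator norm, the minimax MSE uniformly in $d$ is $N^{-1}+N^{-4\min(s,2)/k}$ up to logarithms. Replacing $d$ by $k$ in the threshold $s>d/4$ is therefore correct up to two derivatives and wrong beyond. Frobenius-norm bounds remove this saturation.
- **Near-linear time.** A hash-based estimator attains the operator-norm rate in time $O(dN\log^2N)$. When $k<4\min(s,2)$ there is no logarithmic loss, and the leading constant is the classical efficient variance.
- **A separation.** In the same model, an estimator that uses only $T$ distances between sample points has worst-case MSE at least of order $T^{-4\bar s/(k+2\bar s)}$, where $\bar s=\min(s,2)$. For $k>2\bar s$, near-linear $T$ is therefore not enough to reach the minimax rate.

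The estimator starts from the bin ratios of [9], computed with the Gaussian hash of Datar et al. [15]. It corrects them by polynomials attached to all levels of a hash tree, in the spirit of multiscale regression [12, 13, 16]. The correction is fitted to the least squares ratio loss [17] by averaged stochastic gradient descent [18]. We then multiply independent fits to remove the bias of a nonlinear plug-in. This idea is related to higher-order influence functions [19], double cross-fitting [20] and the estimators of [21]. The main new step is a choice of tree weights that gives a dimension-free sup-norm bound for the fit under an arbitrary sampling distribution.

The lower bounds use moment matching [22, 23], Ingster's method [24], and a recursion for random colorings due to Gamarnik and Katz [25]. The cost of an irregular sampling distribution has also been studied for variance estimation in fixed dimension [26].

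## 2 Hash-Based Estimation

This section defines the model and the estimator and states the main results. The upper bound is proved in Section 4, and the lower bounds in the appendices.

Let $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$ be independent samples from distributions on the closed unit ball $\mathbb B\subset\mathbb R^d$. With $r=dP/dQ$, the f-divergence is
$$D_g=\int g(r)\,dQ .$$
Fix $0<r_-<1<r_+$. Throughout, $g$ is real analytic on a neighborhood of $[r_-,r_+]$, with $g(1)=0$ and $g''(1)>0$. This covers the KL, squared Hellinger, $\chi^2$, Jensen–Shannon and $\alpha$-divergences.

**Definition (Model).** Fix $s,k,G>0$ and $A\ge1$, and put $p=\lceil s\rceil-1$. We assume:

1. For every $0<\rho\le1$, the support $\mathcal X$ of $Q$ can be covered by at most $A\rho^{-k}$ balls of radius $\rho$.
2. $r_-\le r\le r_+$ on $\mathcal X$.
3. The ratio extends to a $C^p$ function on $\mathbb B$ with
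$$\|\nabla^ir\|\le G\quad(1\le i\le p),\qquad \|\nabla^pr(x)-\nabla^pr(y)\|\le G\|x-y\|^{s-p}.$$

In the *operator model*, the norm of a symmetric tensor $U$ is $\sup_{\|z\|=1}|U(z,\dots,z)|$. In the *Frobenius model*, it is the Euclidean norm of the entries. The models coincide for $s\le2$. We set $\bar s=\min(s,2)$ in the operator model and $\bar s=s$ in the Frobenius model.

Let $\mathcal R(N,d)$ be the minimax MSE over the model. Positive constants $c,C$ depend only on $s,k,G,A,r_\pm$ and $g$. They never depend on $d$ or $N$.

**Definition (Multiscale hash-based estimator).** Set
$$L=\lceil\log_2N\rceil,\quad n=\lfloor N/L^2\rfloor,\quad J=\lceil L/s\rceil,\quad \theta=L^{-p-3},$$
$$\epsilon_j=2^{-j}\theta^{2/\min(s,1)},\quad \gamma=L^{-5},\quad \lambda=L^7/n .$$
Divide the pairs $(X_i,Y_i)$ into two initial blocks of size $n$, then $L$ training blocks of size $2n$, and an evaluation block of size $N'=N-(2L+2)n$. If $N$ is so small that $n<L^3$ or $N'<N/2$, output $0$.

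*Step 1: hash tree.* Draw independent $a_i\sim\mathcal N(0,I_d)$ and $b_i\sim\mathrm{Unif}[0,\epsilon_0)$, and let
$$H_j(x)=\left(\left\lfloor\frac{\langle a_i,x\rangle+b_i}{\epsilon_j}\right\rfloor\right)_{i\le 6L},\qquad 0\le j\le J .$$
The bins of these hashes are nested. Each level-$j$ bin that contains a $Y$ point of the first block gives a node $v$. Its center $c_v$ is the first such point, and $\epsilon_v=\epsilon_j$. Nodes at level $0$ are called roots.

As a set, $v$ consists of the points of $\mathbb B$ in that bin that are within $\epsilon_v$ of $c_v$ and, if $j>0$, belong to the parent node. Put $\delta(x)=\epsilon_v^s$, where $v$ is the deepest node containing $x$, and $\delta(x)=1$ if there is no such node.

*Step 2: bin ratios and weights.* Let $N_v$ and $M_v$ count the $X$ and $Y$ points of the second block in a root $v$. Discard each root with $M_v<\theta^{-3}$, together with its descendants. Let $\Omega$ be the union of the remaining roots. On a remaining root $v$, let $r_0$ be $N_v/M_v$ clipped to $[r_-,r_+]$. Outside $\Omega$, let $r_0=1$.

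Write $v'\succeq v$ if $v'$ is $v$ or a descendant of $v$. With $Y_i'$ ranging over the second block, define
$$S_v=\sum_{v'\succeq v}\epsilon_{v'}^{2s}+\sum_{Y'_i\in v}\delta(Y'_i)^2,\qquad \omega_v=\frac{\theta^2}{\theta^2+S_v}.\tag{1}$$
The feature vector $\varphi(x)$ has one block for each remaining node:
$$\varphi_v(x)=\sqrt{\omega_v}\,\mathbf 1_v(x)\,(1,z,\dots,z^{\otimes p}),\qquad z=\frac{x-c_v}{L\epsilon_v}.$$
The blocks lie in spaces of symmetric tensors with the Frobenius inner product. Write $f_w=\langle w,\varphi\rangle$.

*Step 3: independent corrections.* On training block $l$, start from $w_0=0$ and, for $t=1,\dots,2n$, compute
$$w_t=(1-\gamma\lambda)w_{t-1}+\gamma\zeta_t,\qquad \zeta_t=\varphi(X_t)-(r_0+f_{w_{t-1}})(Y_t)\,\varphi(Y_t).\tag{2}$$
Let $\hat f_l=\frac1n\sum_{t=n+1}^{2n}f_{w_t}$.

*Step 4: output.* Put $g_1(t)=g'(t)$ and $g_2(t)=g(t)-tg'(t)$, and define
$$F_i=\sum_{l=0}^L\frac{g_i^{(l)}(r_0)}{l!}\,\hat f_1\cdots\hat f_l,\qquad i=1,2.\tag{3}$$
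The estimate $\widehat D_g$ is the average of $F_1(X)+F_2(Y)$ over the evaluation block, clipped to the interval $g([r_-,r_+])$.

The estimator does not use $k$, $A$ or $G$. In runtime statements, real arithmetic, floors, scalar random draws and evaluations of $g^{(l)}$ have unit cost. A hash table operation takes expected time proportional to the length of its key.

**Theorem 2.1.** *In the Frobenius model with any $s>0$, and hence in the operator model with $s\le2$, for all $d\ge1$ and $N\ge2$,*
$$\mathbb E(\widehat D_g-D_g)^2\le\frac{\sigma^2}{N}+\frac{C}{N\log N}+C(\log 2N)^C\,N^{-4s/k},\tag{4}$$
*where $\sigma^2=\mathbb V_P[g_1(r)]+\mathbb V_Q[g_2(r)]$. The expected runtime is $O(d^{\max(p,1)}N\log^2N)$.*

**Remark 1.** The quantity $\sigma^2$ is the efficient variance of the fixed-dimensional theory [7]. For fixed $d$ one may take $k=d$, and the two norms are equivalent. Then (4) gives the parametric rate for $s>d/4$, with no condition on the boundary of the support.

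**Theorem 2.2.** *Let $N\ge2$ and $d>\lceil k\rceil$.*

*(a) In both models, $\mathcal R(N,d)\ge c\,[N^{-1}+(N\log N)^{-4s/k}]$.*

*(b) In the operator model with $s>2$,*
$$\mathcal R(N,d)\ge c\,(N\log N)^{-4s/k}\min(d,N)^{4(s-2)/k}.$$

*(c) In the operator model with integer $k$ and $d\ge CN^2$, the minimax MSE is at least $cN^{-16/(k+8)}$ even on the following subclass: $Q$ is a known bi-Lipschitz image of the uniform distribution on a $k$-dimensional cube, and $r$ is a polynomial of degree at most two.*

An operator model with $s>2$ is contained in the one with $s=2$. Running the estimator with smoothness $\bar s$ therefore gives the minimax rate.

**Corollary 2.3.** *If $k<4\bar s$, then $\sup_d\mathcal R(N,d)\asymp1/N$. If $k\ge4\bar s$, then $\sup_d\mathcal R(N,d)$ equals $N^{-4\bar s/k}$ up to logarithmic factors. In the operator model these upper bounds are attained in expected time $O(dN\log^2N)$.*

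**Remark 2.** The saturation at two derivatives has a simple cause. The quadratic form $\sum_l\pm y_l^2$ has bounded operator norm in every dimension, yet it takes arbitrary values $\pm h^2$ at the points $he_l$. Part (c) shows that the resulting failure of the parametric rate for $k>8$ does not depend on atoms or on $Q$ being unknown.

Call an estimator *distance-based with budget $T$* if it knows which sample each point comes from, and otherwise sees the data only through at most $T$ adaptively chosen distances between sample points. It may use randomness and unlimited computation.

**Theorem 2.4.** *In the operator model, let $T\ge1$ and $d\ge CT^{k/(k+2\bar s)}$. For every $N$, every distance-based estimator with budget $T$ has worst-case MSE at least $cT^{-4\bar s/(k+2\bar s)}$.*

**Remark 3.** For $2\bar s<k<4\bar s$, the parametric rate uniformly in $d$ requires $T\ge cN^{1/2+k/(4\bar s)}$. This exponent approaches $3/2$ as $k\uparrow4\bar s$. For $k\ge4\bar s$, the minimax rate requires $T\ge N^{1+2\bar s/k}$ up to logarithms. The hash-based estimator costs as much as $O(N\log^2N)$ distance evaluations.

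## 3 Online Divergence Estimation

Suppose now that pairs arrive one at a time and are stored. We use the doubling schedule of [9].

1. When the time $t$ is a power of two, rebuild the estimator with $N=t$.
2. At every other time, add the new pair to the evaluation block and update the average in Step 4.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the online estimate at every time $t\ge2$ satisfies (4) with $N=t$. The expected amortized update time is $O(d^{\max(p,1)}\log^2t)$.*

The proof is given at the end of Section 4.

## 4 Proofs

We first bound the size of the hash tree. We then study the population version of the correction, and finally the error of the recursion (2). Since the output is clipped, we may assume that $N$ exceeds any fixed constant. Put
$$\alpha=\min(1,2s/k),\qquad W=\frac1n\sum_v\epsilon_v^{2s}+\int\delta^2\,dQ,$$
where the sum is over all nodes before any are discarded.

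**Lemma 4.1.** *There is an event $\mathcal E_1$ of probability at least $1-N^{-2}$, determined by the hash and the first block, on which every center belongs to its node, and such that $\mathbb E[W^2\mathbf 1_{\mathcal E_1}]\le L^CN^{-2\alpha}$.*

**Proof.** Say that two points *collide falsely* if, for some $j$, they share a level-$j$ bin and are more than $\epsilon_j$ apart. If $\|x-y\|>\epsilon_j$, a given coordinate of $H_j$ agrees at $x$ and $y$ with probability
$$\mathbb E\big(1-|\langle a_i,x-y\rangle|/\epsilon_j\big)_+\le(2\pi)^{-1/2}<1/2 .$$
So a fixed pair collides falsely with probability at most $(J+1)N^{-6}$.

For each $j$, fix a cover of $\mathcal X$ by at most $A(L^2/\epsilon_j)^k$ balls of radius $\epsilon_j/L^2$. Let $\pi_j(x)$ be the center of the first ball containing $x$. Call $x\in\mathcal X$ *regular* if $|\langle a_i,x-\pi_j(x)\rangle|\le\epsilon_j/L$ for all $i$ and $j$. A fixed point is irregular with probability at most $CL^2e^{-L^2/2}$.

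Let $K_j$ be the number of level-$j$ bins that contain a regular point. Consider a ball with center $z$. The interval of half-length $\epsilon_j/L$ around $\langle a_i,z\rangle+b_i$ contains a multiple of $\epsilon_j$ with probability $2/L$, independently over $i$. If this happens for $\nu$ indices, the regular points assigned to $z$ occupy at most $2^\nu$ bins. Since $\mathbb E4^\nu=(1+6/L)^{6L}\le e^{36}$, Minkowski's inequality gives
$$(\mathbb EK_j^2)^{1/2}\le C(L^2/\epsilon_j)^k.\tag{5}$$

Let $\mathcal E_1$ be the event that the $Y$ points of the first block are regular, that no two of them collide falsely, and that they occupy every bin of $Q$-mass at least $4L/n$. The last condition fails with probability at most $(J+1)ne^{-4L}$. Hence $\Pr(\mathcal E_1^c)\le N^{-2}$. Without false collisions, each center belongs to its node.

Let $\beta$ be the $Q$-mass of the points that are irregular or collide falsely with a $Y$ point of the first block. Then $\mathbb E\beta^2\le\mathbb E\beta\le N^{-4}$. Any other point lies in a node at every level where its bin is occupied. If its first empty bin is at level $j\ge0$, then $\delta^2\le L^C\epsilon_j^{2s}$ at that point.

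On $\mathcal E_1$, the regular points in empty level-$j$ bins have mass at most $\min(1,4LK_j/n)$, and level $j$ has at most $\min(n,K_j)$ nodes. Therefore
$$W\le\beta+\epsilon_J^{2s}+L^C\sum_{j=0}^J\epsilon_j^{2s}\min(1,K_j/n).$$
By (5) and $\min(1,x)\le x^\alpha$, each summand has $L_2$ norm at most $L^C\epsilon_j^{2s-k\alpha}N^{-\alpha}\le L^CN^{-\alpha}$. Also $\epsilon_J^{2s}\le N^{-2}$. ∎

**Lemma 4.2.** *Given the hash and the first block, the following hold on an event $\mathcal E_2$ of probability at least $1-N^{-2}$:*

*(i) $|r-r_0|\le C\theta$ on $\Omega$;*

*(ii) $n\int_v\delta^2dQ\le2(S_v+\theta^2)$ for every node $v$;*

*(iii) $Q(\Omega^c)+\frac1n\sum_{\text{roots }v}(S_v+\theta^2)\le L^CW$.*

**Proof.** There are at most $n(J+1)$ nodes. The second sum in (1) has terms in $[0,\theta^4]$ and mean $I_v=n\int_v\delta^2dQ$. Apply Bernstein's inequality and a union bound. With the stated probability, each such sum is within $I_v/2+\theta^2$ of $I_v$, and each count $N_v$ or $M_v$ is within $C(\sqrt{mL}+L)$ of its mean $m$. This gives (ii).

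A retained root has $nQ(v)\ge\theta^{-3}/2$. Hence $N_v/M_v$ is within $C\sqrt{L\theta^3}\le C\theta$ of $P(v)/Q(v)$. The latter is an average of $r$ over $v$, and $r$ varies on $v$ by at most $C\epsilon_0^{\min(s,1)}=C\theta^2$. This gives (i).

A discarded root has mass at most $2\theta^{-3}/n$. There are at most $\epsilon_0^{-2s}nW\le L^CnW$ roots, and the mass outside all roots is at most $\int\delta^2dQ\le W$. Together with the upper bounds on the sums in (1), this gives (iii). ∎

From now on we condition on the hash and the first two blocks, and assume $\mathcal E_1\cap\mathcal E_2$. Put $u=r-r_0$. Let $\bar w$ minimize
$$\int_\Omega(u-f_w)^2dQ+\lambda\|w\|^2,\tag{6}$$
and write $\bar f=f_{\bar w}$. A least squares fit can be very large at points of small mass, which would make the products in (3) useless. The weights (1) prevent this.

**Lemma 4.3.** *We have $\int(u-\bar f)^2dQ\le L^CW$ and $\sup_x|\bar f(x)|\le CL^{-2}$.*

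**Proof.** For a polynomial $q$ of degree at most $p$, let $\|q\|_v$ be the Euclidean norm of its symmetric coefficient tensors in the variable $z=(x-c_v)/(L\epsilon_v)$. A vector $w$ corresponds to a family of polynomials $(q_v)$ with
$$f_w=\sum_vq_v\mathbf 1_v,\qquad \|w\|^2=\sum_v\|q_v\|_v^2/\omega_v .$$
On $v$ we have $|q|\le2\|q\|_v$.

The variable $z'$ of a child $v'$ satisfies $z=z_0+z'/2$ with $\|z_0\|\le1/L$. Contraction with $z_0$ multiplies the Frobenius norm by at most $\|z_0\|$. So the change of coefficients is the diagonal map $(2^{-i})_{0\le i\le p}$ plus a map of norm at most $C/L$. Hence
$$\|q\|_{v'}\le(1+C/L)\|q\|_v.\tag{7}$$

*A competitor in (6).* Let $\mathcal T_v$ be the degree-$p$ Taylor polynomial of $r$ at $c_v$. Put $q_v^*=\mathcal T_v-r_0$ at a root, and $q_v^*=\mathcal T_v-\mathcal T_{\mathrm{par}(v)}$ elsewhere. Taylor's formula gives
$$\|\nabla^i(r-\mathcal T_v)(x)\|\le G\|x-c_v\|^{s-i},\qquad 0\le i\le p,$$
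in Frobenius norm. Thus $\|q_v^*\|_v\le CL^p\epsilon_v^s$ at non-roots. At roots, Lemma 4.2(i) and $L\epsilon_0\le\theta$ give $\|q_v^*\|_v\le C\theta$. The sum telescopes, so on $\Omega$
$$u=\sum_vq_v^*\mathbf 1_v+R,\qquad |R|\le G\delta .$$

Define the cost of this competitor below $v$ by
$$E_v=\sum_{v'\succeq v}\frac{\|q^*_{v'}\|_{v'}^2}{\omega_{v'}}+\frac1\lambda\int_vR^2dQ .$$
At any one level, the numbers $S_{v'}$ with $v'\succeq v$ sum to at most $S_v$. Therefore
$$\sum_{v'\succeq v}\epsilon_{v'}^{2s}\Big(1+\frac{S_{v'}}{\theta^2}\Big)\le S_v\Big(1+\theta^{-2}\sum_j\epsilon_j^{2s}\Big)\le CS_v .$$
If $v$ is a root, its own term in $E_v$ is at most $C(\theta^2+S_v)$. Using Lemma 4.2(ii) and $1/\lambda\le n$, we obtain
$$E_v\le CL^{2p}(\theta^2+S_v),\qquad\text{so}\qquad \omega_vE_v\le CL^{-6}.\tag{8}$$
The minimum of (6) is at most $\lambda\sum_{\text{roots}}E_v$. Outside $\Omega$, we have $\bar f=0$ and $|u|\le r_+$. The first claim now follows from Lemma 4.2(iii).

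*The sup-norm bound.* Let $(\bar q_v)$ be the minimizer. Let $e_v$ be the sum of the polynomials $\bar q-q^*$ over $v$ and its ancestors, and set $e_{\mathrm{par}(v)}=0$ for a root.

Fix $v$ and freeze all coefficients outside its subtree. The family $(\bar q_{v'})_{v'\succeq v}$ then solves the ridge problem on $v$ with target
$$\Big(\sum_{v'\succeq v}q^*_{v'}\mathbf 1_{v'}+R\Big)-e_{\mathrm{par}(v)} .$$
The solution is linear in the target, so we treat the two parts separately.

For the first part, compare the solution with $(q^*_{v'})_{v'\succeq v}$. This shows that its component $q_v^\circ$ at $v$ satisfies $\|q_v^\circ\|_v^2\le\omega_vE_v$.

The polynomial $e_{\mathrm{par}(v)}$ is represented exactly by the feature block of $v$. Let $\Sigma_v$ be the second moment matrix of the subtree features under $Q$. The solution for this target has component $B_ve_{\mathrm{par}(v)}$ at $v$, where $B_v$ is the diagonal block at $v$ of $(\Sigma_v+\lambda I)^{-1}\Sigma_v$. In particular, $0\preceq B_v\preceq I$ for the inner product of $\|\cdot\|_v$. Combining the two parts gives
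$$e_v=(I-B_v)\,e_{\mathrm{par}(v)}+q_v^\circ-q_v^* .$$
By (7) and (8),
$$\|e_v\|_v\le(1+C/L)\,\|e_{\mathrm{par}(v)}\|_{\mathrm{par}(v)}+CL^{-3}.$$
There are $O(L)$ levels, so $\|e_v\|_v\le CL^{-2}$ for every $v$. If $v$ is the deepest node containing $x\in\Omega$, then $\bar f(x)=u(x)+e_v(x)-R(x)$. Each of these terms is $O(L^{-2})$. ∎

Let $\tilde f_l$ be the output of Step 3 on training block $l$ when the recursion starts from $\bar w$ instead of $0$.

**Lemma 4.4.** *We have $\sup_x|\hat f_l(x)-\tilde f_l(x)|\le CNe^{-L^2}$. Moreover, for every $x$ and every $h\in L_2(Q)$,*
$$\mathbb E\tilde f_l(x)=\bar f(x),\qquad \mathbb E\tilde f_l(x)^2\le CL^{-4},\qquad \mathbb V\Big[\int h\tilde f_l\,dQ\Big]\le\frac Cn\int_\Omega h^2dQ .$$

**Proof.** Each point lies in at most $J+1$ nodes, so $\|\varphi\|^2\le CL$. At each step, the difference of the two recursions is multiplied by
$$(1-\gamma\lambda)I-\gamma\varphi(Y_t)\varphi(Y_t)^\top,$$
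whose eigenvalues lie in $[0,1-\gamma\lambda]$. Also $n\gamma\lambda=L^2$ and $\|\bar w\|^2\le r_+^2/\lambda$. This proves the first claim.

Put $\Sigma=\int\varphi\varphi^\top dQ$ and $\Gamma=\Sigma+\lambda I$. Then $\Gamma\bar w=\int u\varphi\,dQ$ and $0\preceq\gamma\Gamma\preceq I$. For the recursion started at $\bar w$,
$$w_t-\bar w=(I-\gamma\Gamma)(w_{t-1}-\bar w)+\gamma\xi_t,\tag{9}$$
where $\xi_t=\zeta_t-\mathbb E[\zeta_t\mid\text{past}]$. Hence $\mathbb Ew_t=\bar w$ for all $t$.

Let $b=r_++(r_++1)^2+1$. We show by induction that
$$\mathrm{Cov}(w_t)\preceq b\gamma I,\qquad \mathbb E\,\xi_t\xi_t^\top\preceq b\Gamma .$$
The first bound is trivial at $t=0$. Suppose it holds at time $t-1$. By Lemma 4.3 and $b\gamma\|\varphi\|^2\le1$,
$$\mathbb E(r_0+f_{w_{t-1}})(y)^2\le(r_++1)^2+1\quad\text{for every }y.$$
Since $X_t$ and $Y_t$ are independent and $\int\varphi\varphi^\top dP\preceq r_+\Sigma$, this gives $\mathbb E\xi_t\xi_t^\top\preceq b\Sigma\preceq b\Gamma$. Then (9) yields
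$$\mathrm{Cov}(w_t)\preceq b\gamma(I-\gamma\Gamma)^2+b\gamma^2\Gamma\preceq b\gamma I,$$
which completes the induction. By convexity, $\mathbb V[\tilde f_l(x)]\le b\gamma\|\varphi(x)\|^2\le CL^{-4}$. With Lemma 4.3, this gives the pointwise second moment bound.

The averaged iterate is $\bar w+\sum_{i=1}^{2n}U_i\xi_i$, where
$$0\preceq U_i=\frac\gamma n\sum_{t=\max(i,n+1)}^{2n}(I-\gamma\Gamma)^{t-i}\preceq\frac1n\Gamma^{-1}.$$
The $\xi_i$ are martingale differences, and the $U_i$ commute with $\Gamma$. So the averaged iterate has covariance at most $(2b/n)\Gamma^{-1}$. Finally, for $m=\int h\varphi\,dQ$,
$$m^\top\Gamma^{-1}m=\sup_w\Big\{\int_\Omega(2hf_w-f_w^2)\,dQ-\lambda\|w\|^2\Big\}\le\int_\Omega h^2dQ .\qquad∎$$

**Proof of Theorem 2.1.** By analyticity, $|g_i^{(l)}|/l!\le C^{l+1}$ on $[r_-,r_+]$. The Taylor series at points of this interval converge to $g_i$ within a fixed radius. By Lemma 4.4 and the independence of the training blocks, replacing each $\hat f_l$ by $\tilde f_l$ in (3) changes the estimate by $O(N^{-2})$ in $L_2$. We make this replacement. We also omit the clipping, which can only reduce the error.

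*Bias.* Put $\bar r=r_0+\bar f$. Since $\mathbb E[\tilde f_1\cdots\tilde f_l]=\bar f^{\,l}$ and $|\bar f|\le CL^{-2}$, we have $\mathbb EF_i=g_i(\bar r)+O(N^{-2})$ uniformly. Moreover,
$$r\,g_1(\bar r)+g_2(\bar r)=g(\bar r)+g'(\bar r)(r-\bar r)=g(r)+O\big((r-\bar r)^2\big).$$
By Lemma 4.3, the conditional bias is at most $L^CW+O(N^{-2})$ in absolute value.

*Variance due to training.* Given the training blocks, the mean of the estimate is
$$\sum_{l=0}^L\int h_l\,\tilde f_1\cdots\tilde f_l\,dQ,\qquad h_l=\frac{r\,g_1^{(l)}(r_0)+g_2^{(l)}(r_0)}{l!}.$$
For $l\ge1$, the Efron–Stein inequality and Lemma 4.4 bound the variance of the $l$th term by
$$\frac{Cl}{n}\,(CL^{-4})^{l-1}\sup_\Omega h_l^2 .$$
We have $|h_l|\le C^{l+1}$, and $h_1=(r-r_0)g''(r_0)=O(\theta)$ on $\Omega$. Summing standard deviations shows that the variance of the whole sum is at most $CL^{-4}/n\le C/(NL^2)$.

*Variance due to evaluation.* Lemmas 4.2(i) and 4.4 give
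$$\mathbb E\int(F_i-g_i(r))^2dQ\le C\big(L^{-4}+Q(\Omega^c)\big).$$
The same holds under $P$, since $r\le r_+$. The expected conditional variance of the evaluation average is therefore at most
$$\frac{\sigma^2+C\sqrt{L^{-4}+Q(\Omega^c)}}{N'}.\tag{10}$$

Now average over the hash and the first two blocks. Lemmas 4.1 and 4.2(iii), with $N'\ge N(1-C/L)$, bound the mean of (10) by $\sigma^2/N+C/(NL)$. The mean squared bias is at most $L^CN^{-2\alpha}\le L^C(N^{-2}+N^{-4s/k})$. On the complement of $\mathcal E_1\cap\mathcal E_2$, the clipped estimator contributes $O(N^{-2})$. This proves (4).

*Runtime.* Hashing a point and finding its nodes takes $O(dL+L^2)$ time. Its feature vector has $O(d^pL)$ nonzero entries, so evaluating all $L$ corrections takes $O(d^pL^2)$. The numbers $S_v$ are computed in one pass up the tree.

In (2) we store $(1-\gamma\lambda)^{-t}w_t$, which changes only at the nodes containing $X_t$ or $Y_t$. The averaged iterate is a linear combination of the $\zeta_t$ with known scalar coefficients, so it can be accumulated at the same cost. ∎

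**Proof of Theorem 3.1.** At time $t$, the last rebuild used a sample size $N\in(t/2,t]$, and the evaluation block has $t-O(t/\log t)$ pairs. The size of that block enters the proof above only through (10), so (4) holds with $t$ in place of $N$. The costs of the rebuilds are bounded by a geometric series. ∎

## 5 Discussion

Table 1 compares the conditions under which several estimators reach the parametric rate.

**Table 1.** Conditions for the parametric rate.

| Estimator | Smoothness assumed of | Condition | Bound uniform in $d$ |
|---|---|---|---|
| Ensemble hash [9] | both densities | $s$ proportional to $d$ | No |
| Corrected plug-in [4] | both densities | $s>d/4$ | No |
| Convex risk minimization [8] | the ratio | $s>d/2$ | No |
| This paper, operator model | the ratio | $\min(s,2)>k/4$ | Yes |
| This paper, Frobenius model | the ratio | $s>k/4$ | Yes |

Theorem 2.4 applies to nearest neighbor, spanning tree and radial kernel estimators whenever they are computed from distances between sample points. This includes implementations that use metric trees or graph search. It does not apply to methods that read coordinates. Access to projections is the resource that the hash exploits.

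The results have several limits. The estimator needs $s$ and $r_\pm$, and analyticity of $g$ excludes total variation. The logarithmic factors are large and have not been optimized, and we make no claim about performance at practical sample sizes. We do not determine whether a logarithmic loss is necessary at $k=4\bar s$, or whether Theorem 2.4 is tight.

## 6 Conclusion

For bounded Hölder density ratios and analytic generators, we determined up to logarithms the minimax rate of divergence estimation that holds uniformly in the ambient dimension. Under operator-norm smoothness, the exponent stops improving at two derivatives, so the critical intrinsic dimension is eight for every $s\ge2$. Hashing attains this rate in nearly the time needed to read the data. Distance-based estimators cannot do so once $k>2\min(s,2)$. A natural next problem is the exact dependence on $d$ in the operator model when $s>2$ and $d$ is much smaller than $N$.

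## A. Proof of Theorem 2.2

Put $k'=\lceil k\rceil$ and $\bar g(\tau)=\frac12[g(1+\tau)+g(1-\tau)]$. For small $\tau>0$ we have $\bar g(\tau)\ge c\tau^2$ and $\bar g'(\tau)\ge c\tau$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $c_0$ be a sufficiently small constant.

**Lemma A.1.** *Let $K\ge1$ and $1\le m\le\min(d-k',2K)$ be integers. There are $2K$ points satisfying assumption 1, and a number $\tau\asymp K^{-s/k}m^{(s-2)/k}$, with the following property. Every assignment of values in $\{1-\tau,1,1+\tau\}$ to these points extends to a function satisfying assumptions 2 and 3 in operator norm. If $m=1$, the same holds in Frobenius norm.*

**Proof.** Let $\nu=\lceil2K/m\rceil$, $h_1=c_0\nu^{-1/k}$ and $h_2=c_0(\nu m)^{-1/k}$. Choose points $z_1,\dots,z_\nu$ of the grid $3h_1\mathbb Z^{k'}$ in a cube at the origin of side $O(h_1\nu^{1/k'})=O(c_0)$. Take $2K$ of the points $(z_i,h_2e_l)\in\mathbb R^{k'}\times\mathbb R^m$.

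The covering number at radius $\rho$ is at most:

- $\nu m$, for $\rho<2h_2$;
- $\nu$, for $2h_2\le\rho<2h_1$;
- $\max\{1,C\nu(h_1/\rho)^{k'}\}$, for $\rho\ge2h_1$.

Each bound is at most $\max\{1,C(c_0/\rho)^k\}\le\rho^{-k}$.

Given $\varsigma_{il}\in\{-1,0,1\}$, define
$$r(z,y)=1+c\,h_1^{s-2}\sum_i\chi\Big(\frac{\|z-z_i\|^2+\|y\|^2}{h_1^2}\Big)\sum_l\varsigma_{il}\,y_l^2,$$
with no dependence on any further coordinates. The summands have disjoint supports. Each is $ch_1^s$ times a translate and $h_1$-dilate of $\chi(\|z\|^2+\|y\|^2)\sum_l\varsigma_{il}y_l^2$.

Along any unit-speed line through its support, this last function is built from $\chi$ and two quadratics with bounded coefficients. Its directional derivatives of each order are therefore bounded independently of $m$. It follows that $\|\nabla^i(r-1)\|\le Cc\,h_1^{s-i}$ for $0\le i\le p+1$. For small $c$, this implies assumptions 2 and 3.

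The values at the chosen points are $1+\varsigma_{il}\tau$ with $\tau=c\,h_1^{s-2}h_2^2$. If $m=1$, only $k'+1$ coordinates are used, so the two norms are comparable. ∎

**Proof of (a) and (b).** For the term $1/N$, let $Q$ be uniform on $\{\pm c_0e_1\}$ and let $r=1+\tau x_1/c_0$. Compare $\tau=\tau_0$ with $\tau=\tau_0(1+N^{-1/2})$, where $\tau_0$ is a small constant. The KL-divergence between the two experiments is $O(\tau_0^2)$, and the targets differ by at least $cN^{-1/2}$. Le Cam's two-point bound gives MSE at least $c/N$. For the other terms we may thus assume that $N$ is large.

Take $K=\lceil C_0N\log N\rceil$ with $C_0$ large, and use the points of Lemma A.1. We show that $\mathcal R(N,d)\ge c\tau^4$. Part (a) then follows with $m=1$, and part (b) with $m=\min(d-k',N)$.

*Two priors.* Let $\ell=\lceil2\log_2K\rceil$ and $M=16\ell^2+1$. Let $x_0,\dots,x_\ell$ be the extremal points of the degree-$\ell$ Chebyshev polynomial on $[1,M]$. Let $\beta_i$ be the weights for which $\sum_i\beta_iq(x_i)=q(0)$ whenever $\deg q\le\ell$.

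By Lagrange's formula, the weights alternate in sign. Applying the identity to the Chebyshev polynomial gives
$$\Lambda:=\sum_i|\beta_i|=\cosh\Big(\ell\,\mathrm{arcosh}\Big(1+\frac2{M-1}\Big)\Big)\le\cosh\tfrac12<1.13 .$$
Since $\sum_i\beta_i=1$, the negative weights account for less than $0.06\Lambda$.

Let $t=x_i$ with probability $|\beta_i|/(\Lambda x_i)$, and let $t=0$ otherwise. Then $\mathbb Et=1$ and $\mathbb Et^2\le M$. Under prior 1, let $\varsigma$ be a uniform sign when $t=x_i$ with $\beta_i>0$. Under prior 0, let it be a uniform sign when $t=x_i$ with $\beta_i<0$. In all other cases, let $\varsigma=0$. Then
$$\mathbb E_1[t\varsigma^2]>0.94,\qquad \mathbb E_0[t\varsigma^2]<0.06 .$$
The moments $\mathbb E[t^a\varsigma^b]$ agree under the two priors for $0\le b\le a\le\ell$. This is clear when $b$ is zero or odd. For even $b\ge2$, the difference is $\Lambda^{-1}\sum_i\beta_ix_i^{a-1}=0$.

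Group the points into $K$ pairs and draw independent copies $(t_j,\varsigma_j)$. Give both points of pair $j$ a $Q$-mass proportional to $t_j$, and give them the ratios $1\pm\tau\varsigma_j$. Unless all $t_j$ vanish, this defines a member of the model, with
$$D_g=\bar g(\tau)\,\frac{\sum_jt_j\varsigma_j^2}{\sum_jt_j}.$$
Since $M/K\to0$, Chebyshev's inequality shows that the following hold with probability tending to one. Under either prior, $\sum_jt_j\ge0.9K$. Under prior 1, $D_g\ge0.8\,\bar g(\tau)$. Under prior 0, $D_g\le0.2\,\bar g(\tau)$.

*The priors cannot be distinguished.* Suppose that at pair $j$ we observe independent Poisson counts. The two $X$ counts have means $Nt_j(1\pm\tau\varsigma_j)/K$, and the two $Y$ counts have mean $Nt_j/K$. The four means sum to $4Nt_j/K\le\Theta:=4NM/K$. For large $C_0$ we have $4e\Theta\le\ell$.

Expand the Poisson probabilities as power series in $t_j$. Terms of degree at most $\ell$ have equal expectations under the two priors. The total variation distance for one pair is therefore at most
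$$\sum_{a>\ell}\frac{(2\Theta)^a}{a!}\le2^{-\ell}\le K^{-2}.$$
For all pairs together it is at most $1/K$.

With probability tending to one, each Poisson sample has at least $N$ points. After a random ordering, its first $N$ points are i.i.d. from $P$ or $Q$. An estimator with MSE at most $\bar g(\tau)^2/100$, thresholded at $\bar g(\tau)/2$, would then test between the priors with total error at most $2/9+o(1)$. This contradicts the total variation bound. ∎

**Proof of (c).** Divide $[0,c_0]^k$ into $2K$ equal cubes of side $h$. Let $y_j(z)$ be the distance from $z$ to the complement of cube $j$. The map $z\mapsto(z,y_1(z),\dots,y_{2K}(z))$ multiplies distances by a factor between $1$ and $\sqrt2$. Let $Q$ be the image of the uniform distribution. For small $c_0$ it satisfies assumption 1.

For $\varsigma\in\{\pm1\}^K$, put
$$r_\varsigma=1+c\sum_{j\le K}\varsigma_j\,(y_{2j}^2-y_{2j-1}^2).$$
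For small $c$, these are density ratios in the operator model. They satisfy
$$\int(r_\varsigma-1)(r_{\varsigma'}-1)\,dQ=\frac vK\sum_j\varsigma_j\varsigma_j',\qquad v\asymp h^4,$$
and each has $D_g\ge cv$.

Let $\varsigma$ and $\varsigma'$ be independent and uniform. The chi-squared divergence of the mixture of $X$-sample laws from $Q^{\otimes N}$ is
$$\mathbb E\Big(1+\frac vK\sum_j\varsigma_j\varsigma_j'\Big)^N-1\le\exp\Big(\frac{N^2v^2}{2K}\Big)-1 .$$
Since $K\asymp h^{-k}$, this is at most $1/2$ for a suitable $h\asymp N^{-2/(k+8)}$. Comparison with $r\equiv1$ gives MSE at least $cv^2\ge cN^{-16/(k+8)}$. The construction uses $k+2K\le CN^2$ coordinates. ∎

## B. Proof of Theorem 2.4

Let $K$ be the smallest even integer that is at least $C_0T^{k/(k+2\bar s)}$, with $C_0$ large. Put $h=K^{-1/k}$ and $\tau=ch^{\bar s}\le1/3$. Let $Q$ be uniform on $he_1,\dots,he_K$. This set is covered by one ball when $\rho\ge h$, and by $K\le\rho^{-k}$ balls otherwise.

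We compare $r\equiv1$ with the ratio $r(he_a)=1+(-1)^a\tau$. The latter extends to a member of the model. Use
$$r(x)=1+\tau\sum_a(-1)^a\chi\big(8\|x-he_a\|^2/h^2\big)\quad\text{if }s\le2,\qquad r(x)=1+c\sum_a(-1)^ax_a^2\quad\text{if }s>2 .$$
The two targets differ by $\bar g(\tau)\ge c\tau^2$.

Call $a$ the *color* of a sample point located at $he_a$. A distance query tells only whether two colors are equal. Negative answers make the colors dependent, and the next lemma controls this dependence.

Put $\Delta=\lfloor K/32\rfloor$. An *instance* is a finite graph with a list of allowed colors at each vertex, such that at each vertex the degree plus the number of missing colors is at most $\Delta$. Let $\mu_0$ be uniform on the proper list colorings. Let $\mu_1$ weight these colorings by a product of vertex weights $w_v(a)\in[1-\tau,1+\tau]$.

**Lemma B.1.** *In any instance, a given vertex has a given allowed color with probability at most $4/K$ under each measure. The logarithms of the two probabilities differ by at most $8\tau$.*

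**Proof.** Given all other colors, at least $K/2$ colors remain available at a vertex, and their weights differ by a factor of at most $2$. This proves the first claim.

For the second claim, use induction on the number of vertices. Let $v$ have neighbors $v_1,\dots,v_m$. Under either measure, the probability that $v$ has the allowed color $a$ is proportional to
$$w_v(a)\prod_{i=1}^m(1-\pi_{i,a}),\tag{11}$$
where $w_v\equiv1$ under $\mu_0$. Here $\pi_{i,a}$ is the probability that $v_i$ has color $a$ after deleting $v$ and removing $a$ from the lists of $v_1,\dots,v_{i-1}$. Each of those vertices has lost an edge, so this is a smaller instance.

On $(0,4/K]$, the derivative of $\log(1-\pi)$ with respect to $\log\pi$ has absolute value at most $8/K$. By the induction hypothesis, the logarithms of (11) under the two measures differ by at most
$$2\tau+\Delta\cdot\frac8K\cdot8\tau\le4\tau .$$
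Normalization at most doubles this difference. ∎

Fix the internal randomness of the estimator, and give it two kinds of extra information. When a query finds equal colors, reveal the common color. When an unrevealed point has taken part in $\Delta$ queries, reveal its color. There are at most $2T/\Delta$ revelations of the second kind.

At every stage, the unrevealed points form an instance. Its edges are the negative answers between these points. Its missing colors come from negative answers against revealed points. Under the two hypotheses, the conditional laws of the unrevealed colors are $\mu_0$ and $\mu_1$, with weights $r(he_a)$ at the $X$ points and $1$ at the $Y$ points.

By Lemma B.1, a revelation of the second kind contributes at most $C\tau^2$ to the KL-divergence between the transcripts.

Now consider a query that involves an unrevealed point. The outcome "equal, with color $a$" has a probability that is a product of at most two marginals of instances. Its probabilities under the two hypotheses therefore either both vanish or have log ratio at most $16\tau$ in absolute value. These outcomes have total probability at most $4/K$, so the probability of "unequal" changes by at most $C\tau/K$. The chi-squared divergence between the two laws of the answer, and hence their KL-divergence, is at most $C\tau^2/K$. A query between two revealed points contributes nothing.

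By the chain rule, the KL-divergence between the full transcripts is at most $CT\tau^2/K$. This is at most $1/2$ when $C_0$ is large. Le Cam's bound gives MSE at least
$$c\tau^4\ge cT^{-4\bar s/(k+2\bar s)}.\qquad∎$$
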